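# Inferring causal effects under hidden confounding from independent irregularities of the input distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Information-geometric causal inference rejects a causal direction when the slope of the mechanism correlates with the density of its input. It was designed for noise-free relations without hidden common causes. We show that the same correlation measures confounding bias and can be used to remove it. We allow noise of any size, hidden common causes of any dimension, and feedback that satisfies a single-crossing condition. We postulate that the density of $X$ has irregularities of Brownian type that are independent of the rest of the system, where the system is described in terms of ranks. If the relevant conditional means are continuously differentiable, the mean causal slope of $Y$ at each level of $X$ in a window is then identified from one observational distribution. For Hölder smoothness $s>1$ and bounded conditional second moments, a least-squares estimator recovers the integrated effect from $m$ samples at the rate $m^{-(s-1)/(2s+1)}$. This rate is optimal. Brownian roughness is also critical: if the density is Hölder of order above $1/2$, identification over continuously differentiable systems fails.

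*Keywords:* hidden confounding, feedback, independence of mechanisms, causal effects, minimax rates

## 1. Introduction

A dependence between $X$ and $Y$ may come from an influence of $X$ on $Y$, from the reverse influence, from hidden common causes, or from all three. Given i.i.d. observations from $P_{X,Y}$, one would like to know how much of it is due to the first.

Janzing et al. [1], following [2], postulate that the distribution of a cause and the mechanism producing its effect are chosen independently. For invertible deterministic relations they derive a rule, IGCI, that decides between the two directions. They set common causes and feedback aside, and leave a general method for noisy relations open. Here we extend their postulate so that it makes sense in all these situations. We prove that it determines the *size* of the causal effect, under the roughness and differentiability conditions of Section 3.

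Earlier approaches to confounding without instruments restrict the model or use additional structure.

- Non-Gaussianity [3] and independence of mechanisms in high dimension [4] have been used in linear models. With several environments, independence of mechanisms yields tests for confounding [5].
- Park and Gupta [6] and Breitung, Mayer and Wied [7] use a transformed rank of $X$ as a control variable. They assume a linear effect and a confounding term of known shape. Identification through generic nonlinearity also appears in additive hedonic models [8].
- Regression kink designs [9] use a known irregularity in the map from an *observed* variable to $X$.
- Caetano et al. [10] express selection bias as a ratio of densities. They identify the marginal effect nonparametrically at an atom of $P_X$, and extrapolate from there under analyticity.

We use the rank as in [6, 7], and our starting point is the change of variables that also underlies [10]. However, both the effect and the confounding are unknown functions, they may interact, no third variable is observed, and $P_X$ needs no atom. The closest technical precedent is in spatial statistics. Datta and Stein [11] show that a constant slope between Gaussian processes on a line can be estimated if the exposure is less than half a derivative smoother than an independent nuisance process. The same half derivative appears in our threshold.

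| Section | Contents | Main reference |
|---|---|---|
| 3 | Causal effect as the curl of a one-form | Lemma 1 |
| | Independence condition and its justification | Postulate 1, Lemmas 2, 3 |
| 4 | Inference method and error bound | Theorem 1 |
| | Identifiability | Theorem 2, Corollary 1 |
| | Optimality of the rate and of the roughness condition | Theorem 3 |

Section 2 explains the idea. The method itself is described in Subsection 4.1, and two proofs are deferred to the appendices.

## 2. Slope and density under hidden confounding

We study the effect of $X$ on a window of its range, scaled to be $[0,1]$. We write $F$ for the distribution function of $X$, $p$ for its density and $\bar y(x)=\mathbb E[Y\mid X=x]$. The value that $Y$ would take under $do(X=x)$ is $Y(x)$, and $\|\cdot\|$ is the supremum norm.

Suppose first that there is no feedback. The rank $V=F(X)$ is uniform and may depend on the hidden variables in any way. Put $\alpha(x,r)=\mathbb E[Y(x)\mid V=r]$. Then $\bar y(x)=\alpha(x,F(x))$, and hence

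$$\bar y'(x)=\underbrace{\alpha_x(x,F(x))}_{\text{causal effect}}+\underbrace{\alpha_r(x,F(x))\,p(x)}_{\text{bias}}. \tag{1}$$

The bias carries a factor $p(x)$ and the effect does not. If $\alpha$ is affine, the covariance of $\bar y'$ and $p$ under the uniform measure equals $\alpha_r$ times the variance of $p$. The effect is then the intercept in the regression of slope on density. For the anticausal relation $X=f(Y)$ with $f$ increasing and $Y$ uniform, we get $\alpha(x,r)=r$ and $\bar y'=p$. This is the backward correlation found in [1].

In general, (1) is one equation for two unknown functions, and differentiability alone does not separate them.

**Example 1 (no identification without independence).** Let $p$ be continuous and positive and let $\bar y$ be $C^1$. For any bounded $C^1$ function $g$, the model $Y(x):=Y-g(X)+g(x)$ reproduces $P_{X,Y}$ and has causal slope $g'$. Its conditional mean
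$$\alpha(x,r)=g(x)+(\bar y-g)(F^{-1}(r))$$
is $C^1$.

These models are built from $F$, so $\alpha$ has been adjusted to the irregularities of $P_X$. Our postulate excludes such adjustments.

## 3. An independence postulate for confounded systems

### 3.1. General structure

Let $T(x)$ be the value of a hidden real index under $do(X=x)$. Both $T(x)$ and $Y(x)$ are functions of all hidden variables and noise terms. The observed variables solve

$$X=f(T(X)),\qquad Y=Y(X), \tag{2}$$

where $f$ is an increasing bijection of $\mathbb R$ with inverse $\varphi$. Thus the mechanism of $X$ ends with a distortion, as in post-nonlinear models [12], but what precedes it need not be additive. Feedback means that $T(x)$ depends on $x$.

We assume *single crossing*: $X\le x$ if and only if $T(x)\le\varphi(x)$. This is automatic without feedback, and also when $T$ is continuous and non-increasing in $x$. If $R(x,t):=\Pr(T(x)\le t)$ is continuous and strictly increasing in $t$, then $V(x):=R(x,T(x))$ is uniform and

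$$F(x)=R(x,\varphi(x)). \tag{3}$$

This leads to a description from which $f$ has been removed.

**Definition 1 (system and causal effect).** A *system* is a jointly measurable process $(V(x),Y(x))_{x\in[0,1]}$ such that each $V(x)$ is uniform on $(0,1)$, the path $Y(\cdot)$ is absolutely continuous, and $\mathbb E|Y(0)|+\int_0^1\mathbb E|Y'(x)|\,dx<\infty$.

It *generates* $(X,Y)$ if $Y=Y(X)$ whenever $0<X\le1$ and, for each $x\in[0,1]$, almost surely
$$X\le x\iff V(x)\le F(x).$$

Define
$$M(x,r)=\mathbb E\big[Y(x)1_{V(x)\le r}\big],\qquad K(x,r)=\mathbb E\big[Y'(x)1_{V(x)\le r}\big],$$
$$\alpha=M_r,\qquad \beta=M_x-K.$$
The system is $C^1$ if $M,\alpha,\beta$ are $C^1$ on $[0,1]\times(0,1)$. Its *local* and *integrated effects* are
$$\kappa(x,r)=K_r(x,r)=\mathbb E[Y'(x)\mid V(x)=r],\qquad \theta(x)=\int_0^x\kappa(t,F(t))\,dt.$$

All systems below are $C^1$. Without feedback, $V(x)=V$ and $\beta=0$, and $\kappa(x,F(x))=\mathbb E[Y'(x)\mid X=x]$ is the usual average marginal effect [10]. With feedback, it is the mean slope among the units on the margin between $X\le x$ and $X>x$. If $Y(x)=g(x)+E$, then in either case
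$$\theta(x)=\mathbb E[Y\mid do(X=x)]-\mathbb E[Y\mid do(X=0)].$$

**Lemma 1 (the effect is a curl).** *Let a system generate $(X,Y)$, with $F$ Lipschitz on $[0,1]$ and $F([0,1])\subset(0,1)$. Let $\omega=\alpha\,dr+\beta\,dx$. For $0\le a<b\le1$, the expectation $\mathbb E[Y1_{a<X\le b}]$ is the integral of $\omega$ along the graph of $F$ over $[a,b]$. Moreover,*
$$\kappa=\alpha_x-\beta_r. \tag{4}$$

Proof: Checking the three possible positions of $X$ gives
$$Y1_{a<X\le b}=Y(b)1_{X\le b}-Y(a)1_{X\le a}-\int_a^bY'(x)1_{X\le x}\,dx.$$
The expectation is $M(b,F(b))-M(a,F(a))-\int_a^bK(x,F(x))\,dx$, which is the integral of $\omega=dM-K\,dx$. Next, differentiating $M(x,r)-M(x,r_0)=\int_{r_0}^r\alpha(x,t)\,dt$ in $x$ shows that $\partial_rM_x=\alpha_x$. Since $K=M_x-\beta$, (4) follows. □

We therefore observe a one-form along a single curve and want its curl. The curl involves derivatives across the curve, and the irregularities of the curve will supply them.

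### 3.2. The postulate

We fix the system and regard $F$ as random, as one regards the choices of nature as random in [1]. If the system is random too, everything is conditional on it. Statements will be made on an event $\Omega_0$ that is determined before the sample is drawn.

**Postulate 1 (independent irregularities).** *Let $h=1/n$, $x_j=jh$ and $h^{3/2}\le\delta\le h$. The postulate holds on $\Omega_0$, at scale $h$ and with amplitude $\delta$, if on $\Omega_0$*
$$F(x_j+hu)=a_j+hb_ju+\delta\sigma_j\xi_j(u)+h^2\zeta_j(u),\qquad 0\le u\le1,\quad 0\le j<n. \tag{5}$$
*The terms on the right are defined on the whole probability space. For some filtration $(\mathcal F_j)$ and constants $A,A_q$ they satisfy:*

1. *$a_j,b_j,\sigma_j$ are $\mathcal F_j$-measurable, with $|a_j|,|b_j|\le A$ and $1/A\le\sigma_j\le A$.*
2. *$\xi_j$ is $\mathcal F_{j+1}$-measurable and independent of $\mathcal F_j$. It is a copy of a continuous process $\xi$, called the shape, which has the same law as $-\xi$.*
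3. *$\mathbb E\|\xi\|^q+\mathbb E\|\zeta_j\|^q\le A_q$ for all $q\ge1$.*

In words, even someone who knows the whole system cannot predict which way $F$ will bend next. The trend of $F$ and the size of its bends may depend on the system.

**Definition 2 (Brownian type).** $F$ is of *Brownian type* for the system if there are events of probability arbitrarily close to one on each of which Postulate 1 holds at all scales. Here $\delta=h^{3/2}$, the shape is integrated Brownian motion, and the constants do not depend on $h$.

### 3.3. Probabilistic models as justification

The next lemma may be applied to $G=F$ or to $G=\varphi$. Part (a) uses the standard device of freezing the volatility [13]. Part (b) is a version of the dice model in [1].

**Lemma 2 (two ways of generating irregularities).**

*(a) Let $\tilde p(x)=p_0+\int_0^xv\,dt+\int_0^x\sigma\,dB$ be an Itô process with $|v|\le A$, $1/A\le\sigma\le A$, and $\mathbb E|\sigma(x)-\sigma(y)|^q\le A_q|x-y|^{q/2}$ for all $q$. Suppose that on $\Omega_0$ we have $G(x)=G_0+\int_0^x\tilde p$ and $\|G\|,\|\tilde p\|\le A$, where $G_0,p_0$ are measurable at time $0$. Then $G$ satisfies Postulate 1 at every scale, with $\delta=h^{3/2}$ and integrated Brownian shape.*

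*(b) Let $G(0)$ be fixed. Let $G'$ be a fixed Lipschitz function plus $a$ times a step function with independent uniform values in $[-1,1]$ on $nL$ equal cells, where $\sqrt h\le a\le1$. Then $G$ satisfies Postulate 1 at scale $h$ with $\delta=ah$. The shape is the integral of such a step function on $L$ cells.*

Proof: (a) Let $a_j$ and $b_j$ be $G_0+\int_0^{x_j}\tilde p$ and $\tilde p(x_j)$, truncated to $[-A,A]$. Put $\sigma_j=\sigma(x_j)$ and
$$\xi_j(u)=h^{-3/2}\int_0^{hu}\big(B(x_j+t)-B(x_j)\big)\,dt.$$
On $\Omega_0$ the remainder is
$$\int_{x_j}^{x_j+hu}\Big(\int_{x_j}^xv\,dt+\int_{x_j}^x(\sigma-\sigma_j)\,dB\Big)dx.$$
Its supremum is $O(h^2)$ in every $L^q$ by the Burkholder–Davis–Gundy inequality.

(b) Take $a_j=G(x_j)$ and $\sigma_j=1$, and let $b_j$ be the value of the Lipschitz function at $x_j$. □

**Lemma 3 (the law of the hidden index need not be known).** *Let $\varphi$ satisfy Postulate 1 and $\|\varphi\|\le A$ on $\Omega_0$. If $R$ is $C^2$ on $[0,1]\times\mathbb R$ with $R_t>0$, then the function $F$ in (3) satisfies Postulate 1 with the same amplitude and shape.*

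Proof: Expand $R$ to first order at $(x_j,a_j)$. The new coefficients are $R$, $R_x+R_tb_j$ and $R_t\sigma_j$, evaluated at that point. Since $\delta\le h$, the remainder is at most a constant times $h^2(1+\|\xi_j\|+\|\zeta_j\|)^2$. □

**Example 2 (random distortion).** Let $\varphi(0)=0$, and let $\log\varphi'$ on $[0,1]$ be a fixed Lipschitz function plus a Brownian motion independent of the system. Once the Brownian motion leaves a large interval, continue $\varphi'$ with zero drift and frozen volatility. This gives the process $\tilde p$ of Lemma 2(a). Hence $F$ is of Brownian type for every $R$ as in Lemma 3.

For instance, let $X$ be a price and $Y(x)=g(x)+E$ the demand, with $g$ decreasing and $C^2$. Let sellers set $X=f(Y+E')$, where $(E,E')$ is a nondegenerate Gaussian pair with any correlation. This system has feedback and confounding. It is $C^1$, and it satisfies single crossing and the condition on $R$.

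## 4. Inferring the causal effect

### 4.1. Inference method

On each block $(x_j,x_{j+1}]$ we fit a polynomial one-form to the data and read off its curl.

Fix integers $D,L\ge1$ and put $u_i=i/L$. Let $\mathcal P$ be the space of one-forms in $(u,r)$ whose coefficients are polynomials of degree at most $D$, with a fixed basis. Every $\pi\in\mathcal P$ can be written as $d\Pi-k\,du$, with polynomials $\Pi$ and $k$ of degree at most $D+1$ and $D$. Its curl is $k_r$. For a bounded measurable function $z$ on $[0,1]$, define

$$(\Lambda_z\pi)_i=\Big[\Pi(u,z(u))\Big]_{u_{i-1}}^{u_i}-\int_{u_{i-1}}^{u_i}k(u,z(u))\,du,\qquad c_z(\pi)=\int_0^1k_r(u,z(u))\,du,$$

for $i=1,\dots,L$. Neither expression depends on the representation of $\pi$. For Lipschitz $z$, the vector $\Lambda_z\pi$ lists the integrals of $\pi$ along the graph of $z$ over the $L$ cells.

Let $\lambda(z)=\min_{|\pi|=1}|\Lambda_z\pi|$. If $\lambda(z)>0$, put $w(z)=\Lambda_z(\Lambda_z^T\Lambda_z)^{-1}c_z$. This is the shortest vector satisfying

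$$w(z)\cdot\Lambda_z\pi=c_z(\pi)\qquad\text{for all }\pi\in\mathcal P. \tag{6}$$

If $\lambda(z)=0$, put $w(z)=0$.

**Estimator.** Given a sample $(X_l,Y_l)_{l\le m}$ with empirical distribution function $\hat F$, set $\hat F_j(u)=\hat F(x_j+hu)$ and
$$\hat y_{j,i}=\frac1m\sum_{l=1}^mY_l\,1\{x_j+hu_{i-1}<X_l\le x_j+hu_i\},\qquad \hat\theta(x_k)=\sum_{j<k}w(\hat F_j)\cdot\hat y_j. \tag{7}$$

We write $\theta_n$ for the same expression computed from $P_{X,Y}$ itself, and call this the case $m=\infty$.

For $D=1$, one regresses the cell totals $\hat y_{j,i}$ on the increments of $u$, $u^2$, $\hat F_j$, $u\hat F_j$, $\hat F_j^2$ and $-\int_0^u\hat F_j$. The last coefficient is then summed over the blocks. The estimator does not use $\delta$, $\sigma_j$ or $R$.

**Lemma 4 (symmetry and stability of the weights).**

*(a) If $z'(u)=a+bu+tz(u)$ with $t\ne0$, then $\lambda(z')>0$ exactly when $\lambda(z)>0$, and $w(z')=w(z)/t$. In particular, $w$ is odd.*

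*(b) There is $C=C(D,L)$ such that the following holds for $\lambda(z)>0$ and $\Gamma(z):=C(1+\|z\|)^C(1+\lambda(z)^{-4})$. We have $|w(z)|\le\Gamma(z)$. If $\Gamma(z)\|z'-z\|\le1$, then $\lambda(z')>0$ and $|w(z')-w(z)|\le\Gamma(z)\|z'-z\|$.*

Proof: (a) Substituting $a+bu+tr$ for $r$ defines a bijection $\pi\mapsto\pi^*$ of $\mathcal P$. It satisfies $\Lambda_{z'}\pi=\Lambda_z\pi^*$ and $c_z(\pi^*)=t\,c_{z'}(\pi)$. So a vector solves (6) for $z'$ exactly when $t$ times that vector solves it for $z$.

(b) On the unit ball around $z$, the entries of $\Lambda$ and $c$ are bounded and Lipschitz, with constants polynomial in $\|z\|$. For large $C$ the hypothesis therefore gives $\lambda(z')\ge\lambda(z)/2$. Both bounds follow from the formula for $w$ and the identity $S^{-1}-S'^{-1}=S^{-1}(S'-S)S'^{-1}$, applied to $S=\Lambda_z^T\Lambda_z$ and $S'=\Lambda_{z'}^T\Lambda_{z'}$. □

**Lemma 5 (random curves determine polynomial forms).** *For every $D$ there is an $L$ such that both shapes in Lemma 2 satisfy*
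$$\mathbb E\,\lambda(\xi)^{-64}<\infty. \tag{8}$$

The proof is in Appendix A.

### 4.2. Error bound

Let $I\subset(0,1)$ be a compact interval of positive length, and let $\mu$ be a concave modulus of continuity. A system has *regularity $(D,\mu)$* if $\alpha$ and $\beta$ extend from $[0,1]\times I$ to $[0,1]\times\mathbb R$ so that all derivatives of order at most $D$ are bounded by $A$, and those of order $D$ have modulus $\mu$. We put
$$\varepsilon(h)=h^{D-1}\mu(h).$$
*Hölder order* $s>1$ means $D=\lceil s\rceil-1$ and $\mu(t)=At^{s-D}$, so that $\varepsilon(h)=Ah^{s-1}$.

**Theorem 1 (estimating the effect).** *Fix a system of regularity $(D,\mu)$. Suppose that on $\Omega_0$:*

- *the system generates $(X,Y)$, and $F([0,1])\subset I$;*
- *on $[0,1]$, $X$ has a density $p\le A$ and, if $m<\infty$, $\mathbb E[Y^2\mid X=x]\le A$;*
- *Postulate 1 holds at scale $h$, with amplitude $\delta$ and a shape satisfying (8).*

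*Let $\delta^{-2}\le m\le\infty$. Then for every $k\le n$ and $t>0$,*
$$\Pr\left(\Omega_0\cap\Big\{|\hat\theta(x_k)-\theta(x_k)|>t\Big(\varepsilon(h)+\frac1{\delta\sqrt m}\Big)\Big\}\right)\le C\Big(\frac1t+h\Big). \tag{9}$$
*The constant $C$ depends only on $D,L,A$, the constants $A_q$ and the law of $\xi$.*

*In particular, for Hölder order $s>1$, amplitude $\delta=h^{3/2}$ and $h\asymp m^{-1/(2s+1)}$, the error on $\Omega_0$ is $O_P\big(m^{-(s-1)/(2s+1)}\big)$, uniformly over such systems.*

To see why independence matters, take $\delta=h^{3/2}$. The Taylor remainder on one block contributes about $\varepsilon(h)\sqrt h$. Adding absolute values over the blocks would give $\varepsilon(h)/\sqrt h$, which can diverge. The proof shows that the leading contributions have independent signs.

Proof: Write $\varepsilon=\varepsilon(h)$ and $\tau=1/(\delta\sqrt m)\le1$. The symbol $\lesssim$ hides constants of the kind allowed for $C$. Moments of quantities involving $F$ or the sample are taken on $\Omega_0$. Put $Z_j=1+\|\xi_j\|+\|\zeta_j\|$, which has bounded moments of all orders. By (8) and the Cauchy–Schwarz inequality, $\Gamma(\xi_j)\in L^8$.

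*Step 1: replacing the weights.* Let $F_j(u)=F(x_j+hu)$ and
$$\Delta_j(u)=(\hat F-F)(x_j+hu)-(\hat F-F)(x_j).$$
Given $F$, block $j$ has probability $P_j\le Ah$ and contains a binomial number $\nu$ of sample points. Conditionally on $\nu$, the Dvoretzky–Kiefer–Wolfowitz inequality bounds each $L^q$ norm of $\|\Delta_j\|$ by a constant times $(\sqrt\nu+|\nu-mP_j|)/m$. Since $mh\ge1$, binomial moment bounds give
$$\big(\mathbb E\|\Delta_j\|^q\big)^{1/q}\lesssim\sqrt{h/m}=\sqrt h\,\delta\tau\qquad(q\le8). \tag{10}$$

Put $\tilde F_j=F_j+\Delta_j$, which differs from $\hat F_j$ by a constant. By (5),
$$\tilde F_j=a_j+hb_ju+\delta\sigma_j(\xi_j+e_j),\qquad e_j=\frac{h^2\zeta_j+\Delta_j}{\delta\sigma_j}.$$
Here $\|e_j\|$ is $O(\sqrt h)$ in $L^8$. Define
$$\hat w_j=w(\hat F_j)=\frac{w(\xi_j+e_j)}{\delta\sigma_j},\qquad w_j=\frac{w(\xi_j)}{\delta\sigma_j},$$
where the second expression for $\hat w_j$ comes from Lemma 4(a).

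Let $\Omega_1\subset\Omega_0$ be the event that $\Gamma(\xi_j)\|e_j\|\le1$ for all $j$. Each of these products has fourth moment $O(h^2)$, so $\Pr(\Omega_0\setminus\Omega_1)\lesssim h$. On $\Omega_1$, Lemma 4 shows that (6) holds for $\tilde F_j$, and that
$$|w_j|=O(1/\delta),\qquad|\hat w_j-w_j|=O(\sqrt h/\delta)\qquad\text{in }L^2. \tag{11}$$
The first bound holds on the whole space.

*Step 2: decomposing the error.* Replace $\alpha,\beta$ by their Taylor polynomials of degree $D$ at $(x_j,a_j)$. In the coordinates $(u,r)$ this gives an $\mathcal F_j$-measurable form $\pi_j\in\mathcal P$ with bounded coefficients.

Let $y_j$ be the population version of $\hat y_j$, and put
$$\rho_j=y_j-\Lambda_{F_j}\pi_j,\qquad\eta_j=\hat y_j-y_j-(\Lambda_{\tilde F_j}-\Lambda_{F_j})\pi_j.$$
On $\Omega_1$, (6) gives
$$\hat w_j\cdot\hat y_j=c_{\tilde F_j}(\pi_j)+\hat w_j\cdot(\rho_j+\eta_j). \tag{12}$$

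Let $\ell_j(x)=a_j+b_j(x-x_j)$. On block $j$ we have $|F-\ell_j|\lesssim\delta Z_j$. The region between the two graphs thus lies within distance $O(hZ_j)$ of $(x_j,a_j)$. By concavity of $\mu$, the Taylor remainders $\tilde\alpha,\tilde\beta$ satisfy, in this region,
$$|\tilde\alpha|+|\tilde\beta|\lesssim h\varepsilon Z_j^{D+1},\qquad|\nabla\tilde\alpha|+|\nabla\tilde\beta|\lesssim\varepsilon Z_j^D. \tag{13}$$

In the coordinates $(u,r)$ the curl of $\omega$ is $h\kappa$, by (4). Comparing first $c_{\tilde F_j}$ with $c_{F_j}$, and then $\pi_j$ with $\omega$, we obtain
$$\big|c_{\tilde F_j}(\pi_j)-\big(\theta(x_{j+1})-\theta(x_j)\big)\big|\lesssim h\|\Delta_j\|+h\varepsilon Z_j^D. \tag{14}$$
The sum of these errors has expectation $O(\tau+\varepsilon)$.

*Step 3: the Taylor remainder is almost predictable.* By Lemma 1, $\rho_j$ lists the cell integrals of $\tilde\alpha\,dr+\tilde\beta\,dx$ along $F$. Let $\rho_j^0$ list the same integrals along $\ell_j$. This vector is defined on the whole space and is $\mathcal F_j$-measurable. The line stays within $O(h)$ of $(x_j,a_j)$, so $|\rho_j^0|\lesssim h^2\varepsilon$.

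On a cell $[a,b]$, Green's formula expresses the difference of the two integrals as
$$\Big[\int_{\ell_j(x)}^{F(x)}\tilde\alpha(x,r)\,dr\Big]_{x=a}^{x=b}-\int_a^b\!\!\int_{\ell_j(x)}^{F(x)}(\tilde\alpha_x-\tilde\beta_r)\,dr\,dx.$$
With (13), this gives
$$|\rho_j-\rho_j^0|\lesssim h\varepsilon\delta Z_j^{D+2}. \tag{15}$$

*Step 4: the sampling error is almost centered.* Let $\hat P$ be the empirical measure and $P=P_{X,Y}$. Then $\Delta_j(u)=(\hat P-P)1_{x_j<X\le x_j+hu}$. Expanding the polynomials in $\Lambda_{\tilde F_j}\pi_j$ to first order in $\Delta_j$ yields
$$\eta_j=(\hat P-P)G_j+O(\|\Delta_j\|^2),\qquad|G_j(X,Y)|\lesssim(1+|Y|)\,1_{x_j<X\le x_{j+1}}, \tag{16}$$
where the function $G_j$ does not depend on the sample. In particular, $|\eta_j|$ is $O(\sqrt{h/m})$ in $L^2$.

*Step 5: summing over blocks.* The sum over $j<k$ of the last term in (12) is
$$\sum w_j\cdot\rho_j^0+\sum w_j\cdot(\rho_j-\rho_j^0)+\sum w_j\cdot\eta_j+\sum(\hat w_j-w_j)\cdot(\rho_j+\eta_j).$$
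We bound the four sums in $L^1(\Omega_1)$.

- Since $w$ is odd and $\xi_j$ is symmetric and independent of $\mathcal F_j$, we have $\mathbb E[w_j\mid\mathcal F_j]=0$. The first sum is therefore a martingale on the whole space. Its $L^2$ norm is $\lesssim\sqrt n\,h^2\varepsilon/\delta\le\varepsilon$.
- By (11) and (15), the second is $\lesssim n\,\delta^{-1}h\varepsilon\delta=\varepsilon$.
- In the third, condition on everything except the sample. The $G_j$ have disjoint supports, so $(\hat P-P)\sum w_j\cdot G_j$ is centered with variance $\lesssim(h/m)\sum|w_j|^2$. This has expectation $O(\tau^2)$. The quadratic terms in (16) add $O(nh/(m\delta))=O(\tau)$.
- By (11) and Cauchy–Schwarz, the fourth is $\lesssim n(\sqrt h/\delta)(h^2\varepsilon+\sqrt{h/m})\le\varepsilon+\tau$.

Together with (14), this gives $\mathbb E\big[|\hat\theta(x_k)-\theta(x_k)|1_{\Omega_1}\big]\lesssim\varepsilon+\tau$. Markov's inequality and the bound on $\Pr(\Omega_0\setminus\Omega_1)$ prove (9). For $m=\infty$ the same proof applies with $\Delta_j=\eta_j=0$. □

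The rate $m^{-(s-1)/(2s+1)}$ coincides with the classical rate for estimating the derivative of a regression function at one point [14].

### 4.3. Identifiability results

**Theorem 2 (identifiability of the causal effect).** *Let a $C^1$ system generate $(X,Y)$ almost surely. Let $F$ be of Brownian type for this system, and almost surely Lipschitz on $[0,1]$ with values in $(0,1)$. Take $D=1$ and $L$ from Lemma 5. Then for every dyadic $x\in[0,1]$,*
$$\theta_{2^k}(x)\longrightarrow\theta(x)\quad\text{in probability as }k\to\infty.$$
*The convergence is almost sure if the gradients of $\alpha$ and $\beta$ are locally Hölder.*

The functionals $\theta_n$ depend only on $P_{X,Y}$ and are the same for all systems and all laws of $F$. Since $\theta$ is $C^1$, they determine the local effect $\kappa(x,F(x))$ on the whole window.

Proof: Choose $\Omega_0$ as in Definition 2. Shrink it so that $p\le A$ and $F([0,1])\subset I$ for a compact $I\subset(0,1)$. For large $A$ and $I$, its probability remains arbitrarily close to one.

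Multiply $\alpha,\beta$ by a smooth cutoff in $r$ that equals one on $I$ and has compact support in $(0,1)$. The gradients become uniformly continuous, so they have a concave modulus $\mu$ with $\mu(0+)=0$. Theorem 1 with $m=\infty$ gives convergence in probability.

If $\mu(h)\lesssim h^a$ with $a>0$, take $t=h^{-a/2}$ in (9) and apply the Borel–Cantelli lemma. □

The system may be rougher than $F$. In Example 2, $F$ has almost one and a half derivatives, whereas $\alpha$ needs only one. By Example 1, that class of systems allows every value of the effect once independence is dropped.

**Corollary 1 (dose response, direction and counterfactual means).** *Assume the conditions of Theorem 2, and $p>0$.*

*(a) If $Y(x)=g(x)+E$, where $E$ need not be independent of $X$, then $g$ is identified on $[0,1]$ up to a constant.*

*(b) If $X$ does not influence $Y$, as under reverse causation or pure confounding, then $\theta\equiv0$. If there is no feedback and $V$ is independent of $Y(\cdot)$, then $\theta=\bar y-\bar y(0)$. The two cases are therefore distinguished at any noise level whenever $\bar y$ is not constant.*

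*(c) Suppose that there is no feedback, that $\alpha$ is $C^\infty$, and that $\alpha(\cdot,r)$ is analytic on $[0,1]$ for each $r$. Then $\mathbb E[Y(x)\mid X=x']$ is identified for all $x,x'\in[0,1]$.*

Proof: In (a) we have $K=g'(x)r$. In the two cases of (b) we have $K=0$ and $K=r\,\mathbb EY'(x)$.

For (c), the proof of Theorem 2 uses the data only through the integrals of a fixed $C^1$ form along the graph of $F$. On that graph, $\alpha=\bar y$ is known. If $\partial_x^k\alpha$ is known there, so are the integrals of $\partial_x^k\alpha\,dr$, and hence so is its curl $\partial_x^{k+1}\alpha$. By induction we know the Taylor series of $\alpha(\cdot,F(x'))$ at $x'$. Analytic continuation, used in a similar way in [10], gives $\alpha(x,F(x'))$. □

### 4.4. Optimality

Let $O_j(p)$ be the sum of the squared oscillations of $p$ over the $2^j$ closed dyadic cells of $[0,1]$. Let $\mathcal D(\gamma,A)$ be the set of laws $P_X$ with a continuous density on $[0,1]$ satisfying
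$$1/A\le p\le A,\qquad O_j(p)\le A\,2^{j(1-2\gamma)}\quad\text{for all }j\ge0.$$

Every positive $\gamma$-Hölder density belongs to some $\mathcal D(\gamma,A)$. Without feedback, the random density of Example 2 almost surely belongs to some $\mathcal D(1/2,A)$. Indeed, its oscillations are bounded by a path-dependent constant times those of the Brownian motion $B$ plus $2^{-j}$. Moreover, $O_j(B)$ has constant mean and variance $O(2^{-j})$, so it is almost surely bounded.

**Theorem 3 (the rate and the roughness condition are sharp).** *The priors below are supported on systems without feedback, of Hölder order $s$ and with bounded conditional second moments. These bounds do not depend on $m$, and the priors do not depend on $P_X$.*

*(a) Let $s>1$ and $A>1$. There are $c>0$ and, for every $m$, a prior such that for every $P_X\in\mathcal D(1/2,A)$, every estimator $\tilde\theta$ based on $m$ samples and on $P_X$ satisfies*
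$$\Pr\big(|\tilde\theta-\theta(1)|\ge c\,m^{-(s-1)/(2s+1)}\big)\ge1/4.$$

*(b) Let $1/2<\gamma\le1$, $1<s<\gamma+1/2$ and $A>1$. There are $c>0$ and a prior such that for every $P_X\in\mathcal D(\gamma,A)$, every measurable functional $\tilde\theta$ of $P_{X,Y}$ satisfies*
$$\Pr\big(|\tilde\theta-\theta(1)|\ge c\big)\ge1/4.$$

The proof is in Appendix B. In (a), we may draw $P_X$ independently of the system as in Example 2, so the rate of Theorem 1 cannot be improved. Since the lower bound uses no feedback, allowing feedback does not change the rate.

### 4.5. Discussion

Each bend of $F$ moves units with given hidden characteristics slightly up or down in $X$. Under Postulate 1, the bends act as many small randomized experiments, and Theorem 1 combines them. The pair $(X,Y)$ may be part of a larger network, in which case $\kappa$ is a total effect.

The postulate is a substantive assumption, and it can fail in several ways.

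- The irregularities must come from a distortion of $X$. If they come from reweighting the population by a function of $X$, with $P_{Y|X}$ fixed, the data look unconfounded and the method returns the regression slope.
- Noise added after the distortion smooths the density and removes the irregularities at fine scales.
- Lemma 3 requires the hidden index to have a smooth law. Our results thus do not cover the anticausal deterministic case in which input and mechanism are equally irregular, for which IGCI was designed.

With heterogeneous effects, Theorem 2 identifies the response to small changes of $X$. For large interventions we needed additivity or analyticity. Finally, we have run no experiments. The value of $L$ from Lemma 5 is not explicit, and the constants are not optimized. A practical version would need regularized weights and a data-driven choice of $h$.

## Appendix A. Proof of Lemma 5

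*One curve that works.* Let $z$ be $C^1$ with $z(0)=0$ and $z'$ nowhere differentiable. Suppose that polynomials $a,b$ satisfy $az'+b=0$ on the graph of $z$. Then both vanish on the graph, because otherwise $z'=-b/a$ would be differentiable somewhere.

If a polynomial $Q$ vanishes on the graph, then $Q_rz'+Q_u=0$ there, so $Q_r$ and $Q_u$ vanish there as well. Iterating, all derivatives of $Q$ vanish on the graph, and $Q=0$. Hence the only form in $\mathcal P$ that integrates to zero along $z$ over all dyadic cells is zero.

The kernels of $\Lambda_z$ decrease under dyadic refinement and have trivial intersection. Since $\mathcal P$ is finite-dimensional, $\Lambda_z$ is injective for some number of cells. Injectivity is preserved by refinement and by small uniform changes of $z$. We can therefore find $L_1$ and a function $z$, vanishing at $0$ and linear on each of $L_1$ cells, for which $\Lambda_z$ with $L_1$ cells is injective.

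*A small-ball bound.* With $L_1$ cells, consider $Q=\det(\Lambda_\xi^T\Lambda_\xi)$. For the dice shape, this is a nonzero polynomial in the slopes. For the Brownian shape, it is an $L^2$ limit of polynomials of bounded degree in Gaussian variables. It is nonzero in $L^2$, because integrated Brownian motion gives positive probability to every uniform neighborhood of $z$.

The Carbery–Wright inequality [15] states that a nonzero polynomial $Q$ of degree at most $d$ in a log-concave random vector satisfies
$$\Pr\big(|Q|\le t(\mathbb EQ^2)^{1/2}\big)\le Cd\,t^{1/d},$$
where $C$ does not depend on the dimension. It therefore passes to such $L^2$ limits.

Let $H_0=|\Lambda_\xi|^{2(\dim\mathcal P-1)}$, using the operator norm. Then $H_0$ is integrable and $Q\le\lambda(\xi)^2H_0$. Thus, for some $q_0>0$ and all $t\le1$,
$$\Pr(\lambda(\xi)\le t)\le\Pr(Q\le t)+\Pr(H_0>1/t)\lesssim t^{q_0}. \tag{A.1}$$

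*Amplification.* Take $L=NL_1$. For $0\le k<N$, write
$$\xi\Big(\frac{k+u}N\Big)=c_k+d_ku+N^{-a}\xi^{(k)}(u),$$
where $a=3/2$ for the Brownian shape and $a=1$ for dice. The $\xi^{(k)}$ are independent copies of the shape used with $L_1$ cells, and $c_k,d_k$ have all moments.

Pullback by $(u,r)\mapsto\big((k+u)/N,\;c_k+d_ku+N^{-a}r\big)$ is an automorphism of $\mathcal P$. The norm of its inverse is bounded by a polynomial in $|c_k|+|d_k|$. Keeping only the rows of $\Lambda_\xi$ that belong to the $k$-th subinterval, we obtain
$$\lambda(\xi)\ge H^{-1}\max_k\lambda(\xi^{(k)}).$$
Here $H$ has all moments, and the values of $\lambda$ on the right are computed with $L_1$ cells.

By (A.1) and independence, the maximum is at most $t$ with probability $O(t^{q_0N})$. Choose $N$ with $q_0N>128$. The Cauchy–Schwarz inequality then gives (8). □

## Appendix B. Proof of Theorem 3

We use the systems
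$$Y(x)=g(x)+bV+E,$$
where $E$ is standard Gaussian and independent of the uniform variable $V$. Let $X=F^{-1}(V)$, and set $Y=0$ when $X\notin(0,1]$. Then $\bar y=g+bF$ on the window and $\theta(1)=g(1)-g(0)$. We will hide a change of $b$ in the randomness of $g$. In part (a), put $\gamma=1/2$.

*Expanding $F$ in fixed functions.* Choose a smooth $\chi\ge0$ supported in $(-1,1)$ whose integer translates sum to one. Let $\chi_{jk}(x)=\chi(2^jx-k)$, and let $\ell_{jk}$ be the tangent to $F$ at $k2^{-j}$. Put
$$F^j=\sum_{k=0}^{2^j}\chi_{jk}\ell_{jk}.$$
This function agrees with $F$ at $0$ and $1$. On each dyadic cell, $|F-F^j|$ is at most $2^{-j}$ times the oscillation of $p$. Hence $F^j\to F$ uniformly, and
$$\int_0^1(F-F^j)^2\,dx\le2^{-3j}O_j(p). \tag{B.1}$$

Furthermore,
$$F^{j+1}-F^j=\sum_{|k'-2k|\le2}\chi_{jk}\,\chi_{j+1,k'}\,(\ell_{j+1,k'}-\ell_{jk}).$$
Expand each difference of tangents in the functions $1$ and $2^jx-k$. Both coefficients are bounded by a constant times $2^{-j}$ times the oscillation of $p$ on the cells adjacent to $k2^{-j}$. Include the four terms of $F^0$ at level $0$. For $J\ge1$ we obtain
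$$F^J=\sum_{j<J}\sum_iF_{ji}\psi_{ji},\qquad\sum_iF_{ji}^2\lesssim2^{-j(1+2\gamma)}. \tag{B.2}$$
The smooth functions $\psi_{ji}$ do not depend on $F$. Their supports have bounded overlap at each level. A combination of the level-$j$ functions with coefficients in $[-1,1]$ thus has Hölder norm of order $s$ at most $O(2^{js})$.

*The prior.* Let $b$ and the $U_{ji}$ be independent, with a common density that is supported in $[-1,1]$ and has a Lipschitz square root on $\mathbb R$. Set
$$g=\sum_{j<J}t_j\sum_iU_{ji}\psi_{ji}.$$

- For (a), take $2^J\asymp m^{1/(2s+1)}$ and $t_j=2^{-js}\,2^{-(J-j)(s-1)/2}$.
- For (b), take $J=\infty$ and $t_j=2^{-js'}$, where $s<s'<\gamma+1/2$.

In both cases $\sum_{j<J}t_j2^{js}\lesssim1$, so the systems have the required bounds.

*The shift.* Fix $P_X$. Shift the parameter $\vartheta=(b,(U_{ji}))$ by the vector $v=e\,(1,(-F_{ji}/t_j))$, where $e>0$. This changes $\bar y$ by $e(F-F^J)$, and lowers $\theta(1)$ by
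$$d=e\,(F(1)-F(0))\ge e/A.$$

Squared Hellinger distance is subadditive over products. By (B.2), its value between the prior and the shifted prior is at most a constant times
$$e^2\Big(1+\sum_{j<J}2^{-j(1+2\gamma)}t_j^{-2}\Big).$$
This is $O(e^22^{2J(s-1)})$ in (a) and $O(e^2)$ in (b).

In (a), the relative entropy between the sample laws at $\vartheta$ and $\vartheta+v$ is $O(me^22^{-3J})=O(e^22^{2J(s-1)})$, by (B.1). In (b), the shift leaves $P_{X,Y}$ unchanged.

Take $e=c_12^{-J(s-1)}$ in (a) and $e=c_1$ in (b). Let $W$ be the observation generated under $\vartheta$: the sample in (a), and $P_{X,Y}$ in (b). For small $c_1$, the preceding bounds and Pinsker's inequality show that the laws of $(\vartheta,W)$ and $(\vartheta+v,W)$ are within total variation distance $1/2$.

Let $S$ be the set of pairs $(\vartheta,W)$ for which $\tilde\theta(W)$ differs by less than $d/2$ from the value of $\theta(1)$ at $\vartheta$. The events $(\vartheta,W)\in S$ and $(\vartheta+v,W)\in S$ are disjoint, and their probabilities differ by at most $1/2$. The first therefore has probability at most $3/4$. This proves both parts. □
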